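# The Optimal Size of a Graph Subsample for Deep GNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of a graph must be kept if a graph neural network (GNN), chosen only afterwards, is to give nearly the same output? Known worst-case guarantees either keep most of the graph or use a sample exponential in the depth $L$. We determine the optimal size up to the constant in the exponent. We consider networks whose layers are Euclidean-Lipschitz and fix the origin, and measure error against the product of the Lipschitz constants and the graph's tree norm. The optimal size for error $\varepsilon$ is

$$\exp\Theta\Big(\sqrt{L\log(1/\varepsilon)}+\log(1/\varepsilon)\Big).$$

Our sampler sees neither labels nor model, and its size does not depend on the graph or the width. The unchanged network is run on its output. Some edge weights are negative, and this is necessary: with nonnegative weights the optimal size is $\varepsilon^{-\Theta(L)}$ for small $\varepsilon$. The $\exp\Omega(\sqrt L)$ lower bound holds even for samplers that know the model. A separate argument proves it for arbitrary model-agnostic summaries, including synthetic graphs.

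## 1 Introduction

Graph data is often reduced before anyone has decided which network to train on it. Jain et al. (2025) asked for reductions that are *label-agnostic*, *model-agnostic*, and provably harmless to a downstream GNN. They bounded the error of a given subsample using the tree mover's distance (TMD). Three obstacles remain.

- **Size.** A bound on the error does not show that a small subsample exists. On a regular graph with unit features, the TMD certifies error $\varepsilon$ relative to the tree norm only if a $1-\varepsilon$ fraction of the nodes is kept.
- **Depth.** Neighbor sampling removes the dependence on the graph, but it multiplies the sample by the fan-out at every layer. This is known as *neighbor explosion*.
- **Optimality.** Without lower bounds, one cannot tell whether better sampling or synthetic condensation would avoid these costs.

We therefore ask: *how small can a subsample be and still preserve the output of an unknown GNN of depth $L$?*

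### 1.1 Our Contributions

- **Node subsampling.** Every graph has a model-agnostic sampler of expected size $\varepsilon^{-2}\exp O(\sqrt{L\log(1/\varepsilon)})$ (Theorem 3.2). No smoothness is assumed.
- **A matching lower bound.** We construct a network of width $O(L^3)$ that has a large output on a graph, but outputs exactly zero on every small sample of it, whatever the weights (Theorem 4.1).
- **Condensation.** The same lower bound, measured in stored feature vectors, holds for every model-agnostic data structure (Theorem 4.2).
- **The role of signs.** With nonnegative weights, neighbor explosion is unavoidable, and ordinary neighbor sampling is nearly optimal (Theorem 4.3).
- **Graph subsampling.** Sampling graphs and nodes together gives a training guarantee for arbitrary labels, with sizes independent of the dataset (Corollary 5.1).

### 1.2 Related Work

**Coresets and condensation.** Chuang and Jegelka (2022) introduced the TMD. We take the problem, the tree norm, and its linear-time computation from Jain et al. (2025). Gupta et al. (2026) survey condensation and argue for model-agnostic methods.

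**Sampling for GNNs.** GraphSAGE (Hamilton et al., 2017) and GraphSAINT (Zeng et al., 2020) use nonnegative weights. Chen et al. (2018) use control variates, built from a particular model's stored activations on the whole graph. The closest guarantee is due to Sato et al. (2022). For fixed $L$ and confidence, they show that neighbor sampling needs only $O(\varepsilon^{-2L}\log^{L-1}(1/\varepsilon))$ queries. They prove optimality for $L=1$ and leave $L\ge2$ open.

**Nested expectations.** After normalization, message passing is a repeatedly nested expectation. At fixed depth, multilevel Monte Carlo achieves cost close to $\varepsilon^{-2}$ (Syed and Wang, 2023; Sun et al., 2026; Şen et al., 2026). These works focus on the dependence on $\varepsilon$. Zhang and Jaillet (2025) avoid exponential dependence on the horizon for certain convex multistage programs, when the allowed error grows with the horizon.

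**Techniques.** Telescoping over levels comes from multilevel Monte Carlo and its recursive versions (Giles, 2008; Giles et al., 2019). Subtracting an approximate martingale along a path is familiar from optimal stopping (Rogers, 2002). Identity (4) below is the weighted form of Welford's (1962) variance update. Our lower bounds adapt resisting chain constructions (Nemirovski and Yudin, 1983), the slow rotation behind the quantum Zeno effect, recursive secret sharing (Benaloh and Leichter, 1988), and the index gadget (Raz and McKenzie, 1999).

## 2 Notation and Background

**Notation.** A graph $G=(V,E,f)$ is finite and undirected, with adjacency matrix $A$ and feature vectors $f^v$. Vector norms are Euclidean, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. *Nonexpansive* means 1-Lipschitz. Throughout, $L\ge2$, $0<\varepsilon\le1/16$, and $\lambda=\ln(1/\varepsilon)$. Implied constants are absolute.

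**Message-passing GNNs.** We use the architecture in Jain et al. (2025). Fix $\eta>0$ and let $\tilde A=I+\eta A$. A GNN $h$ computes

$$z_v^{(0)}=f^v,\qquad z_v^{(\ell)}=\phi_\ell\Big(\sum_u\tilde A_{vu}z_u^{(\ell-1)}\Big)\quad(1\le\ell<L),\qquad h(G)=\phi_L\Big(\sum_vz_v^{(L-1)}\Big).$$

The $\phi_\ell$ are Lipschitz maps between Euclidean spaces of any dimension, with $\phi_\ell(0)=0$. Let $\Lambda(h)$ be the product of their Lipschitz constants.

**Tree norm.** Put $s_0(v)=\|f^v\|$, $s_\ell=\tilde As_{\ell-1}$, and $\|G\|=\sum_vs_{L-1}(v)$. This is the tree norm of Jain et al. with binomial depth weights $w(L-t)=\eta(L-t)/t$. By induction,

$$\|z_v^{(\ell)}\|\le s_\ell(v)\prod_{i\le\ell}\operatorname{Lip}(\phi_i),\qquad \|h(G)\|\le\Lambda(h)\|G\|.$$

**Definition 2.1 (Sample).** A *sample* $\hat G$ of $G$ consists of finite sets $U_0,\dots,U_{L-1}$ of copies of nodes, together with:

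- real weights $\omega(\alpha,\alpha')$ for $\alpha\in U_\ell$ and $\alpha'\in U_{\ell-1}$, which vanish unless the underlying nodes are equal or adjacent;
- real readout weights on $U_{L-1}$.

Copies in $U_0$ carry their original features. We compute $h(\hat G)$ with the same maps $\phi_\ell$, using these weights in the sums. The *size* of $\hat G$ is $\sum_\ell|U_\ell|$.

For example, a reweighted subgraph on $k$ nodes is a sample of size $kL$.

**Definition 2.2 (Sampler).** An *$\varepsilon$-sampler* for $G$ is a distribution on samples such that every GNN $h$ of depth $L$ satisfies

$$\mathbb E\|h(\hat G)-h(G)\|\le\varepsilon\Lambda(h)\|G\|.$$

Let $N(L,\varepsilon)$ be the infimum of those $N$ for which every graph has an $\varepsilon$-sampler of expected size at most $N$. Define $N_+(L,\varepsilon)$ in the same way with nonnegative weights.

**Standard tools.** Kirszbraun's theorem says that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Khintchine's inequality says that $\mathbb E|\sum_ip_i\chi_i|\ge\|p\|/\sqrt2$ for independent uniform signs $\chi_i$ (Szarek, 1976).

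## 3 Node Subsampling

Our main result determines the logarithm of the optimal size.

**Theorem 3.1.** $\ \ln N(L,\varepsilon)=\Theta(\sqrt{L\lambda}+\lambda)$.

We prove the upper bound here and the lower bound in Section 4.

**Theorem 3.2.** *For every graph $G$, the sampler of Section 3.2 has expected size at most $\varepsilon^{-2}\exp O(\sqrt{L\lambda})$. For every GNN $h$ of depth $L$, it satisfies*

$$\mathbb E\|h(\hat G)-h(G)\|^2\le\varepsilon^2\Lambda(h)^2\|G\|^2.$$

### 3.1 Message Passing as Nested Averaging

The cases $\|G\|=0$ and $\Lambda(h)=0$ are trivial. Let $\Lambda_\ell=\prod_{i\le\ell}\operatorname{Lip}(\phi_i)$. Replacing $\phi_\ell$ by $y\mapsto\phi_\ell(\Lambda_{\ell-1}y)/\Lambda_\ell$ divides the output by $\Lambda(h)$, both on $G$ and on every sample. So we may assume that all layers are nonexpansive.

A *state* in layer $\ell<L$ is a pair $x=(\ell,v)$ with $s(x):=s_\ell(v)>0$. We add a root state $o$ in layer $L$, with $s(o)=\|G\|$ and $\tilde A_{ou}=1$ for all $u$. For $\ell\ge1$, a random *successor* $x'$ of $x$ equals $(\ell-1,u)$ with probability $\tilde A_{vu}s_{\ell-1}(u)/s(x)$. Given the feature norms, all these probabilities can be computed in $O(L(|V|+|E|))$ time.

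Let $Z(x)=z_v^{(\ell)}/s(x)$, $Z(o)=h(G)/\|G\|$, and $\psi_x(y)=\phi_\ell(s(x)y)/s(x)$. Then $\|Z(x)\|=1$ in layer $0$, and in higher layers

$$Z(x)=\psi_x(Y(x)),\qquad Y(x):=\mathbb E\,Z(x').\tag{1}$$

Each $\psi_x$ is nonexpansive and fixes $0$. In particular, $\|Z(x)\|\le\|Y(x)\|$.

### 3.2 The Sampler

The sampler carries several estimates of $Z$, called *levels*, along one random path. Each level uses a moving average of the levels up to it as a control variate. Side branches estimate the mean of this control variate. The moving average changes slowly, so expensive side branches are needed only rarely.

Set

$$\gamma=\tfrac12\min\{1,\sqrt{\lambda/L}\},\quad q=1-\gamma,\quad \sigma=\min\{1,\sqrt{L/\lambda}\},\quad p_k=\frac{8\gamma}{\sigma}\Big(\frac{1+\sigma}{q}\Big)^k.$$

Let $R$ be the least integer with $q^R\le\varepsilon^2$. Let $w_0=q^R$ and $w_i=\gamma q^{R-i}$ for $1\le i\le R$. These weights sum to one. For any list of vectors $z^1,\dots,z^r$, define

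$$\bar z^0=0,\qquad \bar z^j=q\bar z^{j-1}+\gamma z^j,\qquad \Delta^j=\bar z^j-\bar z^{j-1}.$$

> **Algorithm 1: Grow$(x,r)$.** All random choices are independent.
>
> 1. If $x$ is in layer $0$, return $r$ copies of $Z(x)$.
> 2. *Main call.* Draw a successor $x'$ and let $(z^1,\dots,z^r)=\mathrm{Grow}(x',r)$. Form its increments $\Delta^1,\dots,\Delta^r$.
> 3. *Side calls.* For each $1\le j\le i\le r$, draw $n_{ij}\sim\mathrm{Poisson}(p_{i-j})$. For each $t\le n_{ij}$, draw a new successor of $x$ and call $\mathrm{Grow}(\cdot,j)$ on it. Let $\Delta_{ijt}$ be the $j$-th increment of the result.
> 4. For $i\le r$, set
> $$y^i=z^i+\sum_{j\le i}\frac1{p_{i-j}}\sum_{t\le n_{ij}}(\Delta_{ijt}-\Delta^j).$$
> 5. Return $(\psi_x(y^1),\dots,\psi_x(y^r))$.

We call $\mathrm{Grow}(o,R)$ and estimate $Y(o)$ by $\hat y=\sum_{i=1}^Rw_iy^i$, using the vectors in Step 4 of that call.

This computation defines a sample. Each call at $x=(\ell,v)$ contributes $r$ copies of $v$ to $U_\ell$. Each $y^i$ is a linear combination of outputs of calls at successors of $x$, with coefficients determined by the Poisson counts. A coefficient $c$ on an output at a successor $x''$ becomes the edge weight $c\,s(x)/s(x'')$. Readout weights are obtained from $\hat y$ in the same way. The resulting sample does not depend on $h$, and

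$$h(\hat G)=\phi_L(\|G\|\hat y).\tag{2}$$

### 3.3 Error and Size

The key fact is that a weighted average of the errors of the levels stays small at every depth.

**Lemma 3.3.** *At every state $x$ above layer $0$, the vectors in Step 4 of $\mathrm{Grow}(x,R)$ satisfy*

$$\sum_{i=1}^Rw_i\,\mathbb E\|y^i-Y(x)\|^2\le q^R\big(1-\|Y(x)\|^2\big).$$

*Proof.* By induction on the layer, all outputs have finite second moments, and the first $j$ outputs of $\mathrm{Grow}(\cdot,r)$ have the law of $\mathrm{Grow}(\cdot,j)$. Hence $\Delta_{ijt}$ is an independent copy of $\Delta^j$. Here and below, the randomness includes the choice of successor.

Write $Y=Y(x)$, $Z'=Z(x')$, and $v_j=\operatorname{Var}(z^j-\bar z^{j-1})$. We have

$$\Delta^j=\gamma(z^j-\bar z^{j-1}),\qquad z^j-\bar z^j=q(z^j-\bar z^{j-1}).$$

A sum of $\mathrm{Poisson}(p)$ many independent copies of $X$ has mean $p\,\mathbb EX$ and variance $p\,\mathbb E\|X\|^2$. Conditionally on the main call, $y^i$ therefore has mean $z^i-\bar z^i+\mathbb E\bar z^i$. Its expected conditional variance is $\sum_{j\le i}2\gamma^2v_j/p_{i-j}$. Thus

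$$\mathbb E\|y^i-Y\|^2=\|\mathbb Ez^i-Y\|^2+q^2v_i+2\gamma^2\sum_{j\le i}\frac{v_j}{p_{i-j}}.$$

Now $w_{j+k}=q^{-k}w_j$, and $2\gamma^2\sum_{k\ge0}q^{-k}/p_k\le\gamma/2\le q\gamma$. Since $q^2+q\gamma=q$, summing over $i$ gives

$$\sum_{i=1}^Rw_i\,\mathbb E\|y^i-Y\|^2\le\sum_{i=1}^Rw_i\|\mathbb Ez^i-Y\|^2+q\sum_{i=1}^Rw_iv_i.\tag{3}$$

For any vectors $z^1,\dots,z^R$ and $\zeta$,

$$q\|\bar z^{i-1}-\zeta\|^2+\gamma\|z^i-\zeta\|^2=q\gamma\|z^i-\bar z^{i-1}\|^2+\|\bar z^i-\zeta\|^2.$$

Multiplying by $q^{R-i}$ and summing yields

$$q^R\|\zeta\|^2+\sum_{i=1}^Rw_i\|z^i-\zeta\|^2=q\sum_{i=1}^Rw_i\|z^i-\bar z^{i-1}\|^2+\|\bar z^R-\zeta\|^2.\tag{4}$$

Apply (4) to the centered vectors $z^i-\mathbb Ez^i$ with $\zeta=Z'-Y$. Taking expectations,

$$q\sum_{i=1}^Rw_iv_i\le q^R\operatorname{Var}Z'+\sum_{i=1}^Rw_i\operatorname{Var}(z^i-Z').$$

So the right side of (3) is at most

$$q^R\big(\mathbb E\|Z'\|^2-\|Y\|^2\big)+\sum_{i=1}^Rw_i\,\mathbb E\|z^i-Z'\|^2.$$

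It remains to bound the last sum by $q^R(1-\mathbb E\|Z'\|^2)$. If $x'$ is in layer $0$, both quantities vanish. Otherwise the bound follows by induction from the lemma at $x'$, because $\psi_{x'}$ is nonexpansive and $\|Z(x')\|\le\|Y(x')\|$. ∎

*Proof of Theorem 3.2.* Put $y^0=0$. By convexity and Lemma 3.3,

$$\mathbb E\|\hat y-Y(o)\|^2\le\sum_{i=0}^Rw_i\,\mathbb E\|y^i-Y(o)\|^2\le q^R\le\varepsilon^2.$$

Together with (2), this proves the error bound.

For the size, let $g=(1+\sigma)^2/q$ and give a call $\mathrm{Grow}(\cdot,r)$ the potential $g^r$. The expected total potential of the calls it makes directly is

$$g^r+\sum_{i\le r}g^i\sum_{0\le k<i}p_kg^{-k}\le g^r\Big(1+\frac2\sigma\cdot\frac{16\gamma}{\sigma^2}\Big).$$

With $t=\sqrt{\lambda/L}$, the last factor is $1+16t$ if $t\le1$ and $1+16t^3$ otherwise. In both cases it is at most $e^{16t}$. Each call has potential at least one and contributes at most $R$ copies. The expected size is therefore at most $LRg^Re^{16\sqrt{L\lambda}}$.

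Finally, $q^{-R}\le2\varepsilon^{-2}$ and $R\le2\lambda/\gamma+1$. Hence $\sigma R\le4\sqrt{L\lambda}+1$ and $g^R\le2\varepsilon^{-2}e^{8\sqrt{L\lambda}+2}$. Also $LR=\exp O(\sqrt{L\lambda})$. ∎

**Remark 3.4.** The proof uses only (1). It therefore covers any fixed nonnegative aggregation matrix, layers that depend on the node, and the embedding of a single node in place of the readout.

## 4 Lower Bounds

Let $K=\lfloor\sqrt{L\lambda}/4\rfloor$. Full proofs for this section are in Appendix A. The first result applies even if the sample is chosen with complete knowledge of the graph and the model.

**Theorem 4.1.** *Suppose $\lambda\le L$ and $K\ge1$. There are a graph $G$ and a scalar-valued GNN $h$, with feature dimension and width $O(L^3)$, such that $h(G)\ge2\varepsilon\Lambda(h)\|G\|>0$, while $h(\hat G)=0$ for every sample with $|U_0|<2^K$.*

*Proof sketch.* The network carries a planar vector up a binary tree. Its second coordinate can be created only when both children of a node contribute. Each layer rotates the true vector toward that coordinate by about $1/k$, and shortens it by only $O(1/k^2)$. After $k$ layers we discard the first coordinate. This doubles the number of leaves needed for a nonzero output. All $L/k$ repetitions together retain an $\exp(-O(L/k^2))$ fraction of the length, so we can take $k\approx\sqrt{L/\lambda}$. ∎

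*Proof of Theorem 3.1.* The upper bound is Theorem 3.2. Under the hypotheses of Theorem 4.1, an $\varepsilon$-sampler must have size at least $2^K$ with probability at least $1/2$. So $N(L,\varepsilon)\ge2^{K-1}$.

Next take $n=\lfloor1/(4\varepsilon^2)\rfloor$ isolated nodes with orthonormal features, and identity layers. The error of a sample is at least $(n-|U_0|)/\sqrt n$, while the allowed expected error is $\varepsilon n\le\sqrt n/2$. Thus $N(L,\varepsilon)\ge n/2\ge1/\varepsilon$ always. This second bound suffices when $\lambda>L$ or $K\le1$, and the first covers the remaining cases. ∎

A condensation method need not return a sample. Define a *$\beta$-bit summary* to be any randomized encoding of $G$ in $\{0,1\}^\beta$, together with a decoder. The decoder receives the string, the encoder's random bits, and a GNN $h$. For each $G$ and $h$, it must estimate $h(G)$ within $\varepsilon\Lambda(h)\|G\|$ with probability at least $2/3$. Running time is unrestricted.

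**Theorem 4.2.** *Suppose $\lambda\le L$ and $K\ge1$. There is a family of graphs with common nodes, edges and feature norms, whose nonzero features come from a fixed set of $2^b$ unit vectors for some $b\ge1$, on which every summary needs $\beta\ge2^Kb/3-2$.*

On this family, the random choices of our sampler do not depend on the member. Its output is stored with $b$ bits per copy in $U_0$. So arbitrary summaries can improve at most the constant in the exponent.

Our last lower bound shows why the negative weights in Algorithm 1 matter.

**Theorem 4.3.** $\ \tfrac12(32\varepsilon)^{-2(L-1)}\le N_+(L,\varepsilon)\le2(2/\varepsilon^2)^L$. *The lower bound uses only networks with scalar hidden layers.*

## 5 Graph Subsampling

Theorem 3.2 combines with standard importance sampling to reduce a whole training set. Let $G_1,\dots,G_n$ have arbitrary labels $y_i$ and average tree norm $T>0$. Let the loss $\mathcal L$ be $M$-Lipschitz in its first argument. Let $\mathcal H$ be a finite class of depth-$L$ GNNs with $\Lambda(h)\le\Lambda$. For networks with $P$ parameters of fixed precision, $\ln|\mathcal H|=O(P)$.

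Draw $i_1,\dots,i_m$ independently, with probabilities proportional to $\|G_i\|$. Draw an independent sample $\hat G_j$ of each $G_{i_j}$ by Theorem 3.2. Only these $m$ graphs need labels. Let $\pi_j$ be the projection onto the ball of radius $\Lambda\|G_{i_j}\|$, and let $\hat h\in\mathcal H$ minimize

$$\frac1m\sum_{j=1}^m\frac{T}{\|G_{i_j}\|}\,\mathcal L\big(\pi_j(h(\hat G_j));y_{i_j}\big).$$

**Corollary 5.1.** *If $m\ge2\varepsilon^{-2}\ln(2|\mathcal H|/\delta)$, then with probability at least $1-\delta$,*

$$\frac1n\sum_i\mathcal L(\hat h(G_i);y_i)\le\min_{h\in\mathcal H}\frac1n\sum_i\mathcal L(h(G_i);y_i)+4\varepsilon M\Lambda T.$$

*Proof.* Subtract $\mathcal L(0;y)$ from the loss. This changes neither the minimizers nor the claim, and graphs of tree norm zero now contribute nothing. Each term of the sampled objective lies in $[-M\Lambda T,M\Lambda T]$. The projection $\pi_j$ is nonexpansive and fixes $h(G_{i_j})$, so the mean of each term is within $\varepsilon M\Lambda T$ of the full training loss. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the two objectives differ by at most $2\varepsilon M\Lambda T$ on all of $\mathcal H$. Apply this at $\hat h$ and at a minimizer of the full loss. ∎

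## 6 Discussion

At a fixed small error, the optimal sample size is $\exp\Theta(L)$ with nonnegative weights and $\exp\Theta(\sqrt L)$ with signed weights. These results are asymptotic. Our constants are large, and we make no claim of a practical gain at small depth. The error is additive, on the scale $\Lambda(h)\|G\|$ of the TMD stability bound, and we assume that layers fix the origin.

Some restriction on the norm is necessary. Take $n$ isolated nodes with standard basis features and identity layers. Let the readout be the $\ell_1$ distance to the set of $N$-sparse vectors, which is nonexpansive in $\ell_1$. The output is $n-N$ on the graph and zero on every sample with $|U_0|\le N$. So no size bound independent of the graph holds for $\ell_1$.

Theorem 4.2 uses networks of very large width, and the layers in Theorem 4.1 may have long descriptions. We leave open whether networks with $\operatorname{poly}(L)$ parameters admit summaries of polynomial size.

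## References

- J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. CRYPTO, 1988.
- J. Chen, J. Zhu, and L. Song. Stochastic training of graph convolutional networks with variance reduction. ICML, 2018.
- C.-Y. Chuang and S. Jegelka. Tree mover's distance: Bridging graph metrics and stability of graph neural networks. NeurIPS, 2022.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- M. Giles, A. Jentzen, and T. Welti. Generalised multilevel Picard approximations. arXiv:1911.03188, 2019.
- M. Gupta, S. Jain, V. Ramani, H. Kodamana, and S. Ranu. Position: Graph condensation needs a reset. arXiv:2605.18893, 2026.
- W. Hamilton, R. Ying, and J. Leskovec. Inductive representation learning on large graphs. NeurIPS, 2017.
- M. S. Jain, S. Jegelka, I. Karmarkar, L. Ruiz, and E. Vitercik. Subsampling graphs with GNN performance guarantees. arXiv:2502.16703, 2025.
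- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 1999.
- L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 2002.
- R. Sato, M. Yamada, and H. Kashima. Constant time graph neural networks. *ACM TKDD*, 2022.
- B. Şen, Y. Hu, and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.
- Y. Sun, G. Wang, and J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.
- Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.
- B. Welford. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 1962.
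- H. Zeng, H. Zhou, A. Srivastava, R. Kannan, and V. Prasanna. GraphSAINT: Graph sampling based inductive learning method. ICLR, 2020.
- J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.

## A Omitted Proofs

### A.1 From Trees to Graphs

A *tree network* consists of a complete $D$-ary tree of height $L$, leaf features of norm at most one, and Lipschitz maps $\psi_1,\dots,\psi_L$ fixing $0$. The *value* of a leaf is its feature. The value of a node at height $\ell$ is $\psi_\ell$ applied to the mean of its children's values. Write $\mathrm{val}$ for the root's value and $\Lambda$ for the product of the Lipschitz constants.

**Lemma A.1.** *Given $D,L$ and $\tau>0$, there are a graph whose nodes include the leaves, and positive numbers $W,c_1,\dots,c_L$, with the following properties. For any tree network, let $G$ carry the leaf features and zero features elsewhere. Let $h$ have layers $\phi_\ell(y)=c_\ell\psi_\ell(y/c_\ell)$.*

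1. *We have $\Lambda(h)=\Lambda$ and $\|h(G)-W\,\mathrm{val}\|\le\tau\Lambda W$. Also $\|G\|\le W$, with equality for unit leaf features.*
2. *In any sample, after deleting some copies whose embeddings always vanish, each copy in layer $\ell$ can be labeled by a tree node of height $\ell$. A copy labeled $u$ receives messages only from copies labeled by children of $u$. Copies in layer $0$ carry their label's feature, and the readout is labeled by the root.*

*Proof.* Replace each nonroot tree node of height $j$ by a class of $Q^j$ graph nodes, also said to have height $j$. Join classes of adjacent tree nodes completely. Set $c_0=1$, $c_\ell=\eta DQ^{\ell-1}c_{\ell-1}$ for $1\le\ell<L$, and $c_L=DQ^{L-1}c_{L-1}$. Let $W$ be the tree norm for unit leaf features.

By induction, nodes of height greater than $\ell$ have zero embedding in layer $\ell$, on $G$ and on every sample. It follows that, on $G$, a node of height exactly $\ell$ has embedding $c_\ell$ times the value of its tree node.

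The number $W$ is the total weight of $(L-1)$-step walks from the leaves, where a step may stay in place. Walks that always ascend have total weight $c_L$. Every other sequence of heights contributes a smaller power of $Q$. Hence $c_L/W\to1$ as $Q\to\infty$.

Nodes below height $L-1$ change the readout by at most $\Lambda(W-c_L)$. Since $\|\mathrm{val}\|\le\Lambda$, we get $\|h(G)-W\,\mathrm{val}\|\le2\Lambda(W-c_L)$. Taking $Q$ large proves part 1.

For part 2, delete copies in layer $\ell$ of nodes of height greater than $\ell$. Label every remaining copy by the height-$\ell$ ancestor of its class, counting a node as its own ancestor. Equal or adjacent tree nodes of height at most $\ell$ have the same such ancestor, which gives the claim. ∎

### A.2 A Slow Rotation

Assume $\lambda\le L$. Put

$$k=\lceil3\sqrt{L/\lambda}\rceil,\qquad \delta=\frac{\pi}{2(k+1)},\qquad \kappa=\sqrt{\cos2\delta}.$$

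Then $3\le k<4\sqrt{L/\lambda}$, so $Kk<L$. Since $\cos x\ge e^{-x^2}$ on $[0,1]$,

$$\kappa^{(k+1)K}\ge e^{-5K/k}\ge\sqrt\varepsilon\ge4\varepsilon.\tag{5}$$

Also $\sin k\delta=\cos\delta\ge\kappa$.

Take orthonormal vectors $e_*$ and $e_w$, with $w$ ranging over an alphabet. Write $g_j(w)=\cos(j\delta)e_*+\sin(j\delta)e_w$. For $1\le j\le k$ and letters $w_0,w_1$, define

$$\xi_j^0=g_{j+1}(w_0)\otimes g_{j-1}(w_1),\qquad \xi_j^1=g_{j-1}(w_0)\otimes g_{j+1}(w_1).$$

These are unit vectors with nonnegative coordinates. Let $\bar\xi_j$ be their mean.

**Lemma A.2.** *We have*

$$\bar\xi_j=A_j\,e_*\otimes e_*+B_j(e_{w_0}\otimes e_*+e_*\otimes e_{w_1})+C_j\,e_{w_0}\otimes e_{w_1},$$

*where $A_j^2+B_j^2\ge\kappa^2\cos^2j\delta$ and $B_j^2+C_j^2\ge\kappa^2\sin^2j\delta$. In particular, $\|\bar\xi_j\|\ge\kappa$.*

*Proof.* With $\theta=j\delta$, the addition formulas give

$$A_j=\cos^2\theta-\sin^2\delta,\qquad B_j=\sin\theta\cos\theta,\qquad C_j=\sin^2\theta-\sin^2\delta.$$

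The two sums of squares equal $\kappa^2\cos^2\theta+\sin^4\delta$ and $\kappa^2\sin^2\theta+\sin^4\delta$. ∎

### A.3 Proof of Theorem 4.1

**The network.** Use a one-letter alphabet, so that $g_j=(\cos j\delta,\sin j\delta)$. For $y\in\mathbb R^2\otimes\mathbb R^2$, let

$$F_1(y)=\sqrt{y_{00}^2+\max(y_{10}^2,y_{01}^2)},\qquad F_2(y)=\sqrt{\min(y_{10}^2,y_{01}^2)+y_{11}^2}.$$

The map $(F_1,F_2)$ is nonexpansive, since it takes absolute values, sorts two coordinates, and takes norms of disjoint pairs. Moreover,

$$F_2(a\otimes g_0)=F_2(g_0\otimes a)=0\qquad\text{for all }a\in\mathbb R^2.\tag{6}$$

For $j<k$, obtain $M_j$ by multiplying $F_1$ and $F_2$ by constants in $[0,1]$ so that $M_j(\bar\xi_j)=\kappa g_j$. Let $M_k=(cF_2,0)$, with $c\in[0,1]$ chosen so that $M_k(\bar\xi_k)=\kappa^2g_0$. Lemma A.2 permits these choices.

Take a binary tree, and divide heights $1,\dots,Kk$ into $K$ blocks of $k$ consecutive heights. Number the blocks from the bottom. A node's *index* is its position $j\in\{1,\dots,k\}$ in its block, also counted from the bottom. Give each such node $u$ its own copy $H_u$ of $\mathbb R^2\otimes\mathbb R^2$, with different copies orthogonal.

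If $u$ has index $j$ and $u'$ is its child, define $\iota_{u'}:\mathbb R^2\to H_u$ by

$$\iota_{u'}(a)=\begin{cases}g_{j+1}\otimes a&\text{for the left child},\\ a\otimes g_{j+1}&\text{for the right child}.\end{cases}$$

A leaf $u'$ has feature $\iota_{u'}(g_0)$. If $u$ has height $\ell<Kk$ and index $j$, set $\psi_\ell=\iota_u\circ M_j$ on $H_u$. At height $Kk$, use the first coordinate of $M_k$. All later maps are the identity on $\mathbb R$.

Each $\psi_\ell$ is nonexpansive on the union of the $H_u$ at its height. Within one $H_u$ this is clear. Inputs $y,y'$ from different spaces are orthogonal, and their images have nonnegative coordinates. Hence

$$\|\psi_\ell(y)-\psi_\ell(y')\|^2\le\|y\|^2+\|y'\|^2=\|y-y'\|^2.$$

The maps are positively homogeneous. By induction, the mean arriving at a node of index $j$ in block $i$ is $\kappa^{(k+1)(i-1)+j-1}\bar\xi_j$. Thus $\mathrm{val}=\kappa^{(k+1)K}\ge4\varepsilon$.

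**Small samples vanish.** Label a sample as in Lemma A.1. The input to a copy labeled by a block node $u$ lies in $H_u$, so only the values of $\psi_\ell$ defined above are used. Let $n(u)$ count the leaves below $u$ that label a copy. For $u$ in block $i$, we claim:

- (a) if $n(u)<2^{i-1}$, every copy labeled $u$ has input $0$;
- (b) if $n(u)<2^i$, every such input $y$ has $F_2(y)=0$.

We use induction on height. A child $u'$ with $n(u')<2^{i-1}$ contributes only zero messages. Indeed, if it is a leaf it has no copies. If it is in block $i$, use (a). If it is at the top of block $i-1$, use (b) and the definition of $M_k$. This proves (a).

Similarly, a child with $n(u')<2^i$ contributes only multiples of $\iota_{u'}(g_0)$. This is automatic for leaves and tops of blocks, and otherwise follows from (b). If $n(u)<2^i$, at least one child has $n(u')<2^{i-1}$ and contributes zero. So (6) proves (b).

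If $|U_0|<2^K$, claim (b) makes all embeddings in layer $Kk$ zero. Therefore $h(\hat G)=0$.

**Reducing the width.** The spaces $H_u$ at one height have at most $4\cdot2^L$ basis vectors in total. Map these to unit vectors in dimension $O(L^3)$ whose pairwise inner products are at most $1/(64L)$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

The Gram matrix of any eight of these vectors has eigenvalues within $1/(8L)$ of one. After rescaling, we obtain a linear map $J_\ell$ with

$$\Big(1-\frac1{4L}\Big)\|y\|^2\le\|J_\ell y\|^2\le\|y\|^2\qquad\text{on every }H_u+H_{u'}.$$

In particular, $J_\ell$ is injective on $\bigcup_uH_u$. Let $J_{Kk+1}$ be the identity on $\mathbb R$. Apply $J_1$ to the features. For $\ell\le Kk$, replace $\psi_\ell$ by a Kirszbraun extension of $J_{\ell+1}\psi_\ell J_\ell^{-1}$, defined on $J_\ell(\bigcup_uH_u)$.

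The root value and the outputs on samples are unchanged, and $\Lambda\le(1-1/(4L))^{-L/2}\le4/3$. Lemma A.1 with $\tau=\varepsilon/2$ now gives

$$h(G)\ge\tfrac{10}3\varepsilon W\ge2\varepsilon\Lambda(h)\|G\|.\qquad∎$$

### A.4 Proof of Theorem 4.2

We distribute a secret bit over a tree so that fewer than $2^K$ shares reveal nothing, while a nonexpansive network recovers it.

**Sharing a bit.** Take a binary tree of height $Kk$, with blocks and indices as above. Call its $n=2^{Kk}$ leaves *terminals*. Each node holds a binary string $s$, its *secret*, and a list $\rho$, its *record*. The root holds one bit and an empty record.

An internal node of index $j$ draws an independent uniform string $w_0$ of the same length as $s$, and sets $w_1=w_0\oplus s$. If $j>1$, child $i\in\{0,1\}$ receives secret $s$ and record $(\rho,w_i)$. If $j=1$, it receives the concatenation $(\rho,w_i)$ as its secret, and an empty record.

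The terminals' secrets lie in $\Sigma=\{0,1\}^{k^K}$. Let $\nu_s$ be their joint law when the root's secret is $s$. We claim:

$$\nu_0\text{ and }\nu_1\text{ have the same marginal on any set of fewer than }2^K\text{ terminals.}\tag{7}$$

We prove this by induction on $K$, for root secrets of any length. The case $K=0$ is trivial. Among the subtrees immediately below the top block, at most one contains $2^{K-1}$ or more of the chosen terminals. Given their secrets, these subtrees are independent. By induction, the observations in all the other subtrees have laws that do not depend on their secrets. The secret of the exceptional subtree consists of one share from each node on a fixed path. It is therefore uniform, whatever the root holds. This proves (7).

**Recovering the bit.** We assign every node a *target*, which is a unit vector with nonnegative coordinates. The root's target is $e_s\in\mathbb R^2$. If $u$ has index $j$, record $\rho$, and shares $w_0,w_1$, the target of its child $i$ is

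$$e_{(u,\rho)}\otimes\xi_j^i(w_0,w_1),$$

where the $e_{(u,\rho)}$ are orthonormal. A node's target is determined by its identity, secret, and record. If its parent has index greater than one, these determine both of the parent's shares. If its parent has index one, the other share does not appear, since $g_0=e_*$. Write $t(u,s,\rho)$ for the target.

Let $\kappa_j=\kappa$ for $j<k$ and $\kappa_k=\kappa^2$. At a fixed height of index $j$, consider the map

$$0\mapsto0,\qquad e_{(u,\rho)}\otimes\bar\xi_j(w_0,w_1)\mapsto\kappa_j\,t(u,w_0\oplus w_1,\rho).$$

It is nonexpansive. Distances to $0$ do not increase, since $\|\bar\xi_j\|\ge\kappa$. For two other inputs there are three cases.

1. If the pairs $(u,\rho)$ differ, the inputs are orthogonal and at distance at least $\sqrt2\kappa$. The outputs are at distance at most $\sqrt2\kappa_j$.
2. If $(u,\rho)$ and the secrets agree, the outputs agree.
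3. If $(u,\rho)$ agrees and the secrets differ, at least one share differs. The input distance is at least $\sqrt{2(B_j^2+C_j^2)}\ge\sqrt2\kappa\sin j\delta$. For $j<k$, the targets differ only in the letter of one factor $g_j$, so the output distance is $\sqrt2\kappa\sin j\delta$. For $j=k$, it is at most $\sqrt2\kappa^2\le\sqrt2\kappa\sin k\delta$.

Extend these maps by Kirszbraun's theorem. Starting from the terminals' targets, they produce $\kappa^{(k+1)K}e_s$ at the root.

**Splitting the input between graph and model.** Let $m=(2n|\Sigma|)^2$. The graph specifies a pointer $i_v\in[m]$ for each terminal $v$. The model specifies a table $\mathcal T$, with entries $\mathcal T(v,i)\in\Sigma$.

Attach two leaves with feature $e_{(v,i_v)}$ below each terminal $v$. The first layer sends $e_{(v,i)}$ to the target of $v$ with secret $\mathcal T(v,i)$, and sends $0$ to $0$. It maps orthonormal vectors to nonnegative unit vectors, so it too has a nonexpansive extension. To reach height $L\ge Kk+1$, place identical copies of this tree below identity layers.

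Apply Lemma A.1 with $\tau=\varepsilon$. The graph depends only on the pointers, and the network only on the table. We have $\|G\|=W$, $\Lambda(h)\le1$, and $b=\log_2(nm)\le\frac32\log_2m$.

Choose the pointers and a bit $s$ uniformly and independently. Draw $(\mathcal T(v,i_v))_v$ from $\nu_s$, and fill the rest of the table uniformly. A successful decoder is within $2\varepsilon W$ of $W\kappa^{(k+1)K}e_s$. By (5), this determines $s$. Fix the random bits so that $s$ is recovered with probability at least $2/3$ under this distribution. The encoder is now a function $\mathrm{enc}(i)$ of the pointer vector.

**Counting bits.** Put $F=|\Sigma|^n(\nu_0-\nu_1)$. For $a\in\{0,1\}^\beta$, let

$$d_a(\mathcal T)=\mathbb E_i\Big[\mathbf 1\{\mathrm{enc}(i)=a\}\,F\big((\mathcal T(v,i_v))_v\big)\Big].$$

This is the difference between the joint densities of $(a,\mathcal T)$ under the two secrets, relative to uniform measure on tables. Using norms for that measure, success probability $2/3$ implies $\sum_a\|d_a\|_1\ge2/3$.

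Let $i,i'$ be independent pointer vectors, and let $S=\{v:i_v=i'_v\}$. For a uniform table, the expected product of the two corresponding values of $F$ is

$$\Gamma(S)=|\Sigma|^{|S|}\sum_{c\in\Sigma^S}\big(\nu_0^S(c)-\nu_1^S(c)\big)^2,$$

where the superscript denotes the marginal on $S$. We have $0\le\Gamma(S)\le2|\Sigma|^{|S|}$, and $\Gamma(S)=0$ for $|S|<2^K$ by (7). Also $\Pr(|S|=r)\le(n/m)^r$. By Cauchy–Schwarz,

$$\frac49\le2^\beta\sum_a\|d_a\|_2^2\le2^\beta\,\mathbb E\Gamma(S)\le2^{\beta+1}\sum_{r\ge2^K}(2\sqrt m)^{-r}\le2^\beta m^{-2^{K-1}}.$$

Hence $\beta\ge2^{K-1}\log_2m-2\ge2^Kb/3-2$. ∎

### A.5 Proof of Theorem 4.3

**Upper bound.** In (1), estimate $Y(x)$ by averaging recursive estimates at $d=\lceil\varepsilon^{-2}\rceil+1$ independent successors. This gives a nonnegative sample of size at most $2d^L$.

Write one recursive estimate as $Z'+X$, where $Z'=Z(x')$, and write the average as $\hat Y$. By Cauchy–Schwarz,

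$$\frac1d\operatorname{Var}(Z'+X)\le\operatorname{Var}X+\frac{\operatorname{Var}Z'}{d-1}.$$

Therefore $\mathbb E\|\hat Y-Y\|^2\le\mathbb E\|X\|^2+\operatorname{Var}Z'/(d-1)$. The induction at the end of Lemma 3.3 now gives $\mathbb E\|\hat Y-Y\|^2\le(1-\|Y\|^2)/(d-1)\le\varepsilon^2$.

**Lower bound.** Use Lemma A.1 with $D=\lceil4/\varepsilon^2\rceil$ and $\tau=\varepsilon/4$. Assign orthonormal vectors $f_u$ to the nodes $u$ of height one, and give each leaf its parent's vector. We use two kinds of network.

The network $h_0$ takes the norm in its first layer and has identity layers afterwards. It has $\Lambda(h_0)=1$ and $h_0(G)=W$.

For $2\le\ell\le L$ and $\chi\in\{\pm1\}^D$, define $h_{\ell,\chi}$ as follows. For $r\ge0$, its first map sends $rf_u$ to $r\chi_i$, where the height-$(\ell-1)$ ancestor of $u$ is the $i$-th child of its parent. This map has a 2-Lipschitz extension. Layer $\ell$ takes the absolute value, and all other layers are the identity. The root value is $|\sum_i\chi_i|/D$. For uniform $\chi$,

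$$\mathbb E_\chi h_{\ell,\chi}(G)\le(D^{-1/2}+2\tau)W\le\varepsilon W.$$

An $\varepsilon$-sampler must therefore satisfy $\mathbb E\,h_{\ell,\chi}(\hat G)\le3\varepsilon W$, averaging over both $\chi$ and $\hat G$.

Fix a nonnegative sample, labeled as in Lemma A.1. Call the embedding of a copy under $h_0$ its *mass*, and put $\mu=h_0(\hat G)$. If $\mu>0$, walk from the readout down to layer one, choosing each copy with probability proportional to edge weight times mass. Let $u_\ell$ be the label visited in layer $\ell$. Let $P_\ell\in\mathbb R^D$ be the conditional law of the next label, given the copy visited in layer $\ell$.

The construction gives $h_{\ell,\chi}(\hat G)=\mu\,\mathbb E_{\rm walk}|\langle P_\ell,\chi\rangle|$. Define

$$\theta=\frac1{L-1}\sum_{\ell=2}^L\mathbb E_{\rm walk}\|P_\ell\|,$$

with $\theta=0$ if $\mu=0$. Khintchine's inequality yields $\mathbb E_{\hat G}[\mu\theta]\le6\varepsilon W$, so $\Pr(\mu\theta>16\varepsilon W)\le3/8$. Accuracy for $h_0$ gives $\Pr(\mu<W/2)\le2\varepsilon\le1/8$. Thus, with probability at least $1/2$, we have $\mu>0$ and $\theta\le32\varepsilon$.

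For such a sample, consider the Shannon entropy $H$ of the walk's labels. Each label determines its ancestors, and each copy determines its label. Using $H(p)\ge-2\ln\|p\|$ and Jensen's inequality,

$$\ln|U_1|\ge H(u_1)=\sum_{\ell=2}^LH(u_{\ell-1}\mid u_\ell)\ge\sum_{\ell=2}^L\mathbb E_{\rm walk}H(P_\ell)\ge-2(L-1)\ln\theta.$$

Hence $|U_1|\ge(32\varepsilon)^{-2(L-1)}$ with probability at least $1/2$. ∎
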